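# Cyclic Cross Matching: Efficient Inference without Regression Adjustment for Score Libraries of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on learned propensity and prognostic scores lets flexible prediction inform the design of an observational study. The available theory asks for a regular score density, for rate conditions beyond the product of the score errors, and for regression adjustment once there are four or more scores. Are these requirements intrinsic to matching? We show that they are not. *Cyclic Cross Matching* selects a pair of scores, orders the units along a stretched Hilbert curve, and gives each treated unit equally many controls on either side. For any fixed number of candidates, the unadjusted estimator is semiparametrically efficient whenever the best two errors vanish and their product is $o_p(n^{-1/2})$. The score distribution is arbitrary, and the theory extends to libraries of superpolynomial size. Counterexamples show that Euclidean nearest-neighbor matching has no such guarantee, even with uniformly distributed scores.

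## 1 Introduction

### 1.1 Background

Matching estimates a causal effect by setting each treated unit beside controls that resemble it (Rubin, 1973). The estimate is an average of observed differences, each of which can be inspected. The resemblance is only approximate, however, and the resulting bias grows with the number of matching variables (Abadie and Imbens, 2006).

The propensity score (Rosenbaum and Rubin, 1983) and the prognostic score (Hansen, 2008) reduce the covariates to two numbers. Neither is known, and an analyst often has several estimates of each. The benchmark for using such estimates is cross-fitted augmented inverse probability weighting. It is efficient when both estimates are consistent and the product of their errors is $o_p(n^{-1/2})$ (Chernozhukov et al., 2018). This paper shows that a plain matched difference can meet the same benchmark.

### 1.2 Related Work

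Antonelli et al. (2018) and Yang and Zhang (2023) study double-score matching when a working model is correct. The closest work is Cross Matching (Zhao and Jin, 2026), whose framework we adopt. It learns $d$ candidate scores on one fold and matches each treated unit in the other fold to its $M$ nearest controls in Euclidean distance. Write $\epsilon_{e,n}$ and $\epsilon_{m,n}$ for the errors of the best propensity and prognostic candidates. Beyond the product condition, their Theorem 3.1 asks for $(M/n)^{1/d}\epsilon_{m,n}=o_p(n^{-1/2})$ when $d\in\{2,3\}$, and for an accurate regression adjustment when $d\ge4$. Their Assumption 2.2 requires Lipschitz score densities, bounded above and below, on a regular compact support. This excludes some good libraries: two consistent estimates of the same nonconstant score cannot keep a bounded joint density.

For matching on given covariates, Lin et al. (2023) prove efficiency with diverging $M$ and the bias correction of Abadie and Imbens (2011). Viel et al. (2025) dispense with the correction for $d\le3$ under smoothness and support conditions, and Viel (2026) treats unbounded supports. Jin (2026) obtains root-$n$ inference for optimal pair matching when $d\le3$ and gives counterexamples for $d\ge4$. Efficiency can also be approached by matching under balance constraints on a sieve (Wang and Zubizarreta, 2019) or by augmenting a parametric propensity model (Ulloa-Pérez et al., 2024). These results use structure beyond the errors of black-box scores.

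More is known for weighting and debiasing. Jin and Zubizarreta (2025) balance learned features. Bonvini et al. (2024) and van der Laan et al. (2024) weaken the product condition under further assumptions on the fitted scores. Gu (2026) obtains optimal rates for black-box function classes, with tuning that depends on the approximation errors. Without added structure, the product rate cannot be improved (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

Two questions remain for matching:

1. **Does the product condition suffice without adjustment?** The guarantee should hold however many candidates there are and however they are distributed.
2. **Does the matching rule matter?** If the Euclidean rule already had this property, a sharper analysis would be enough.

### 1.3 Our Contributions

We answer both questions for the average treatment effect on the treated (ATT).

1. **Efficiency in every score dimension.** We change the matching rule and obtain the conclusions of Zhao and Jin's Theorem 3.1 with no score-space regularity, no dimension-dependent rate condition, and no regression adjustment. We also give an explicit remainder and a consistent variance estimator.
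2. **Growing libraries and miscalibrated scores.** The library size enters only through $\sqrt{\log d/n}$. The selected scores need only be accurate after unknown Lipschitz transformations, which are never estimated.
3. **Necessity of a different rule.** Without score-space regularity, Euclidean matching can be inconsistent under the product condition. With it, Euclidean matching can still fail to be root-$n$ consistent under all the stated hypotheses of their Theorem 3.1(b).

Several ingredients are borrowed. Sorting along a space-filling curve is a routing heuristic (Platzman and Bartholdi, 1989) that has been used to stratify experiments (Cytrynbaum, 2021). Our bias formula resembles those of difference-based regression (Yatchew, 1997). Candidates are compared by a median-of-means tournament (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020), and the curve is chosen in the spirit of Lepskii (1991). The main new step is to show that an observable balance check adapts the matching to the two unknown score errors.

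Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the proofs.

## 2 Cyclic Cross Matching

### 2.1 Problem Setup and Notation

We observe $n$ independent copies $O_i$ of $O=(X,T,Y)$. The covariate $X$ lies in an arbitrary measurable space, $T\in\{0,1\}$, and $Y=Y(T)$. Put
$$e(X)=\mathbb P(T=1\mid X),\quad m_0(X)=\mathbb E[Y(0)\mid X],\quad \omega=\frac e{1-e},\quad \varepsilon=Y-m_0(X),$$
and $\pi_1=\mathbb P(T=1)$. The targets are $\theta_0=\mathbb E[Y(0)\mid T=1]$ and $\tau=\mathbb E[Y\mid T=1]-\theta_0$. We write $\|\cdot\|$ for the $L_2(P_X)$ norm.

For convenience let $n=4N$. Independently of the data, split the sample into two equal folds $\mathcal I^{(1)},\mathcal I^{(2)}$, and split each fold into two *companion blocks* of size $N$. Let $P_n$ and $P_n^{(k)}$ denote averages over the sample and over fold $k$.

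The candidates for fold $k$ are fitted in any way on the other fold. They consist of $[0,1]$-valued functions $\widehat e_j^{(-k)}$, $1\le j\le J$, and real-valued functions $\widehat m_{0,\ell}^{(-k)}$, $1\le\ell\le L$. Their number $d=J+L$ may depend on $n$. Define
$$\epsilon_{e,n}=\max_k\min_j\|\widehat e_j^{(-k)}-e\|,\qquad \epsilon_{m,n}=1\wedge\max_k\min_\ell\|\widehat m_{0,\ell}^{(-k)}-m_0\|.$$

### 2.2 Cyclic Cross Matching Estimator

Fix an even number of matches $M=M_n\ge2$ and put $\kappa=M/\sqrt N$. The following steps are carried out in each block. Fold superscripts are omitted, and ties are broken by index.

**Step 1: Select two scores on the companion block.** Let $v_\ell=\operatorname{expit}(\widehat m_{0,\ell})$ and $\psi(x)=x\log x+(1-x)\log(1-x)$. The losses for the two libraries are
$$\{T-\widehat e_j(X)\}^2\qquad\text{and}\qquad(1-T)\{\psi(v_\ell(X))-v_\ell(X)Y\}.$$
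Let $G$ be the smallest odd integer with $2^G\ge d$, and take $G$ disjoint groups of $\lfloor N/G\rfloor$ companion units. Within a library, let $Z(j,j')$ be the median of the $G$ group averages of the loss of $j$ minus the loss of $j'$. Choose $j$ to minimize $\max_{j'}Z(j,j')$. Denote the chosen $\widehat e_j$ by $u$ and the chosen $v_\ell$ by $v$.

**Step 2: Order the block and match on both sides.** The Hilbert curve is a surjection $H=(H_1,H_2):[0,1]\to[0,1]^2$ with $H(0)=(0,0)$, $H(1)=(1,0)$, and $|H(s)-H(s')|\le C|s-s'|^{1/2}$ (see Sagan, 1994, Chapter 2). For a positive integer $\lambda$, place $\lambda$ narrow copies side by side:
$$\gamma_\lambda\Big(\frac{r+s}\lambda\Big)=\Big(\frac{r+H_1(s)}\lambda,\ H_2(s)\Big),\qquad r=0,\dots,\lambda-1,\quad s\in[0,1].$$
Let $\gamma_{1/\lambda}$, for $\lambda>1$, be $\gamma_\lambda$ with its coordinates exchanged. We use the *shapes* $\Lambda=\{2^r:r\in\mathbb Z,\ |r|\le\log_2M\}$.

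For $\lambda\in\Lambda$, let $t_i$ be the first time at which $\gamma_\lambda$ visits $(u(X_i),v(X_i))$. Sort all units of the block by $t_i$, and join the two ends of the list to form a circle. The match set $\mathcal J_\lambda(i)$ consists of the first $M/2$ controls after $i$ and the first $M/2$ controls before $i$. Controls may be reused.

**Step 3: Choose the shape by checking balance.** Larger shapes give closer matches in $u$ and looser matches in $v$. Define
$$\Delta_\lambda(f)=\frac1{NM}\sum_iT_i\sum_{j\in\mathcal J_\lambda(i)}\{f(X_i)-f(X_j)\},\qquad D_\lambda=\int_0^1\big|\Delta_\lambda(\mathbf 1\{v\le x\})\big|\,dx.$$
Up to the treated fraction, $D_\lambda$ is the Wasserstein distance between the treated and matched-control distributions of $v$. Let $\widehat\lambda$ be the largest $\lambda\in\Lambda$ with
$$D_\lambda\le\delta:=\kappa^{1/4}N^{-1/2},$$
and let $\widehat\lambda=\min\Lambda$ if there is none.

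No step uses the outcomes of the block being matched. With $\widetilde Y_i=M^{-1}\sum_{j\in\mathcal J_{\widehat\lambda}(i)}Y_j$, the estimators are
$$\widehat\theta_0^{(k)}=\frac{\sum_{i\in\mathcal I^{(k)}}T_i\widetilde Y_i}{\sum_{i\in\mathcal I^{(k)}}T_i},\qquad \widehat\tau=\frac12\sum_{k=1}^2\frac{\sum_{i\in\mathcal I^{(k)}}T_i(Y_i-\widetilde Y_i)}{\sum_{i\in\mathcal I^{(k)}}T_i}.$$
They are set to zero if some block has no treated unit or at most $M$ controls. For a control $j$, let $Mw_{\lambda,j}$ be the number of treated units matched to it, and write $w_j=w_{\widehat\lambda,j}$.

### 2.3 Assumptions

**Assumption 2.1 (Identification, overlap, and moments).** (a) $Y(0)\perp\!\!\!\perp T\mid X$. (b) $\pi_1>0$, and $e(X)\le1-\eta$ almost surely for some $\eta>0$. (c) $\mathbb E[Y(1)^2]<\infty$, and $\mathbb E[Y(0)^2\mid X]\le B^2$ almost surely for some $B<\infty$.

**Assumption 2.2 (Numbers of matches and candidates).** $M^2/n\to0$ and $(\log d)/n\to0$.

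Assumption 2.1 is implied by the corresponding assumption of Zhao and Jin, and makes $\|\cdot\|$ equivalent to their control-group norm. Nothing is assumed about the distribution of the scores.

The sharpest form of the result measures the selected scores after the best transformation. Fix any constant $A\ge2+2\cosh B$. In each block let
$$\rho_e=\min_f\|e-f(u)\|,\qquad\rho_m=\min_g\|m_0-g(v)\|,$$
where $f:[0,1]\to[0,1]$ and $g:[0,1]\to[-B,B]$ range over $A$-Lipschitz functions. The minima exist by the Arzelà–Ascoli theorem. Let $\rho_{e,n}$ and $\rho_{m,n}$ be the maxima over the four blocks. The procedure does not use $\eta$, $A$, or $B$.

## 3 Theoretical Results

### 3.1 Main Results

Define
$$\phi_0(O)=\frac{T\{m_0(X)-\theta_0\}+(1-T)\omega(X)\varepsilon}{\pi_1},\qquad s_n=\sqrt{\frac{\log d}n},\qquad\zeta_n=\Big(\frac{M^2}n\Big)^{1/8}+\sqrt{\frac{\log M}M}.$$

**Theorem 3.1 (Rate of convergence and asymptotic normality).** *Under Assumptions 2.1 and 2.2, for each fold $k$,*
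$$\widehat\theta_0^{(k)}-\theta_0=P_n^{(k)}\phi_0+O_p\Big(\rho_{e,n}\rho_{m,n}+\frac{\rho_{e,n}+\rho_{m,n}+\zeta_n}{\sqrt n}\Big),\tag{3.1}$$
*and*
$$\rho_{e,n}=O_p(\epsilon_{e,n}+s_n),\qquad\rho_{m,n}=O_p(\epsilon_{m,n}+s_n).\tag{3.2}$$

(a) ***Consistency and rate.*** *If $\epsilon_{e,n}\epsilon_{m,n}=o_p(1)$, then $\widehat\theta_0^{(k)}\to_p\theta_0$. If $d$ is bounded, then*
$$\widehat\theta_0^{(k)}-\theta_0=O_p(n^{-1/2}+\epsilon_{e,n}\epsilon_{m,n}).$$
*Both statements allow bounded $M$.*

(b) ***Asymptotic normality.*** *Suppose that $M\to\infty$ and*
$$\rho_{e,n}+\rho_{m,n}=o_p(1),\qquad\rho_{e,n}\rho_{m,n}=o_p(n^{-1/2}).\tag{3.3}$$
*Then $\sqrt{n/2}\,(\widehat\theta_0^{(k)}-\theta_0)\rightsquigarrow N(0,V_0)$, where $V_0=\mathbb E\phi_0^2$. Condition (3.3) holds if $\epsilon_{e,n}\epsilon_{m,n}=o_p(n^{-1/2})$ and either*

(i) *$d$ is bounded and $\epsilon_{e,n}+\epsilon_{m,n}=o_p(1)$; or, more generally,*

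(ii) *$\log d=o(\sqrt n)$ and $(\epsilon_{e,n}+\epsilon_{m,n})\sqrt{\log d}=o_p(1)$.*

The variance $V_0$ is the one in Zhao and Jin (2026), and the theorem covers every data distribution and library covered by their Theorem 3.1. For $d\le3$, their conditions force $\epsilon_{m,n}=o_p(1)$, so (b)(i) applies. For $d\ge4$, their conditions make the fitted adjustment function consistent for $m_0$, so (b)(i) applies once that function is listed as a prognostic candidate.

Condition (3.3) can hold even when every candidate is inconsistent. For example, if $J=L=1$, $\widehat e=e/2$, and $\widehat m_0=3m_0+1$, then $\rho_{e,n}=\rho_{m,n}=0$ for large enough $A$.

Two facts drive the proof. First, matching on both sides makes the conditional bias a weighted sum of products $\{e(X_i)-e(X_j)\}\{m_0(X_i)-m_0(X_j)\}$ over nearby units, wherever those units lie. If matches differ by about $h$ in $u$ and $h'$ in $v$, the bias is roughly at most $(\rho_e+h)(\rho_m+h')$, and every shape has $hh'=M/N$. Second, the cross term $\rho_eh'$ is an observable imbalance. Step 3 reduces $h$ as far as this imbalance permits, which controls the unobservable cross term $h\rho_m$.

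For the ATT, let $\widehat\pi_1=P_nT$ and define
$$\phi_\tau(O)=\frac{T(\varepsilon-\tau)-(1-T)\omega(X)\varepsilon}{\pi_1},\qquad\widehat\phi_i=\frac{T_i(Y_i-\widetilde Y_i-\widehat\tau)-(1-T_i)w_i(Y_i-\widetilde Y_i)}{\widehat\pi_1}.$$

**Corollary 3.2 (Efficiency and confidence intervals for the ATT).** *Under the conditions of Theorem 3.1(b),*
$$\widehat\tau-\tau=P_n\phi_\tau+o_p(n^{-1/2}),\qquad\widehat V:=\frac1n\sum_{i=1}^n\widehat\phi_i^2\to_pV_{\rm ATT}:=\mathbb E\phi_\tau^2.$$
*If $V_{\rm ATT}>0$, the Wald interval with standard error $(\widehat V/n)^{1/2}$ has asymptotically nominal coverage.*

With $\sigma_t^2(X)=\operatorname{Var}(Y\mid X,T=t)$ and $\tau(X)=\mathbb E[\varepsilon\mid X,T=1]$, conditioning on $X$ gives
$$V_{\rm ATT}=\frac1{\pi_1^2}\mathbb E\Big[e(X)\{\sigma_1^2(X)+(\tau(X)-\tau)^2\}+\frac{e(X)^2\sigma_0^2(X)}{1-e(X)}\Big],$$
which is the efficiency bound of Hahn (1998).

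### 3.2 The Matching Rule and Practical Implications

Theorem 3.1 does not hold for Euclidean Cross Matching. That procedure forms a vector $S$ from the logit propensity candidates and the prognostic candidates, standardized by training-fold means and standard deviations. Its raw estimator $\widehat\theta^{\rm E}$ matches each treated unit of a fold to the $M$ controls nearest in $S$. Its adjusted estimator $\widehat\theta^{\rm E}_{\rm RA}$ adds the treated-minus-matched mean difference of a function $\widehat g(S)$, which is meant to estimate $\mu_S=\mathbb E[m_0(X)\mid S,T=0]$.

**Proposition 3.3 (Failure of the Euclidean rule).** *Let $M=2\lceil n^{1/10}\rceil$. In each case below, there are a fixed distribution satisfying Assumption 2.1 with $e\equiv1/2$ and a sequence of libraries with $\epsilon_{e,n}\le1/n$ and $[0,1]$-valued prognostic candidates, with the stated properties.*

(a) *$d=2$, and $\widehat\theta^{\rm E}$ is inconsistent.*

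(b) *$d=2$, $S$ is uniform on a box, and $(M/n)^{1/2}\epsilon_{m,n}=o(n^{-1/2})$, but $\sqrt n(\widehat\theta^{\rm E}-\theta_0)$ is not bounded in probability.*

(c) *$d\ge4$ is arbitrary, $S$ is uniform on a box, $\mu_S=m_0$, and $(M/n)^{1/d}\|\widehat g-\mu_S\|=o(n^{-1/2})$ for a suitable $\widehat g$, but $\sqrt n(\widehat\theta^{\rm E}_{\rm RA}-\theta_0)$ is not bounded in probability.*

Cyclic Cross Matching is root-$n$ consistent in (a) and efficient in (b) and (c). Examples (b) and (c) meet the hypotheses of parts (b)(i) and (b)(ii), respectively, of Zhao and Jin's Theorem 3.1. Those hypotheses are therefore not sufficient as stated in the November 2026 draft. The proof of their Lemma A.3 uses uniform convergence of the expected matching weights to the density ratio. Appendix A.3 shows that controls at the boundary are under-used by a constant factor, and score error can concentrate there.

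The product term in Theorem 3.1(a) is unavoidable for methods that see $X$ only through the scores. Let $X=\pm1$ with equal probability, let $Y(1)=0$, let $Y(0)$ be binary, and take both candidates equal to $1/2$. For $0<s,t\le1/4$, compare
$$(e,m_0)=(\tfrac12+sX,\ \tfrac12+tX)\qquad\text{with}\qquad(e,m_0)=(\tfrac12,\ \tfrac12-2st).$$
Both models have score errors at most $s$ and $t$, and they give the same law of $(T,Y)$. Their values of $\theta_0$ differ by $4st$.

The results also change how a library should be built. Adding candidates costs only a logarithm, and redundant candidates need not be removed. One may, for instance, include a polynomially large grid of combinations of the original learners. If the best two errors are $o_p(n^{-1/4})$, any library with $\log d=o(\sqrt n)$ is admissible.

## 4 Discussion

An unadjusted matching estimator can attain the product rate and the efficiency bound with black-box scores of arbitrary distribution. Selection reduces the library to two scores, two-sided matching removes the dependence on their density, and the balance check removes the remaining rate conditions.

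There are three limitations. The guarantee concerns the rule of Section 2.2, and we do not give sharp sufficient conditions for the Euclidean rule. For growing libraries, our bound contains the term $s_n(\epsilon_{e,n}+\epsilon_{m,n})$. Gu (2026) removes its analogue by debiasing, and we do not know whether a matching rule can do so. Finally, the analysis is asymptotic, and we report no experiments on the finite-sample cost of the extra split or the choice of $\delta$.

## A Proofs

### A.1 Proof of Theorem 3.1

We decompose the error in one block, bound the selection error, and then control the matching discrepancy and the weights.

Fix a block, and let $\mathcal F$ be generated by the data outside it and any randomness used in training. Given $\mathcal F$, the functions $u,v$ are fixed and the block is an i.i.d. sample. Write $\mathbb E_{\mathcal F}$ for expectation given $\mathcal F$, and $\mathbb E_X$ for expectation given $\mathcal F$ and the block's covariates. Under $\mathbb E_X$, every ordering is fixed and the $T_i$ are independent Bernoulli$(e_i)$ variables.

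We write $f_i=f(X_i)$ and $\|f\|_N^2=N^{-1}\sum_if_i^2$. Constants in $\lesssim$ depend only on $\eta,A,B$. We take $n$ large enough that $\kappa\le1$. Let $\mathcal E$ be the event that the block has a treated unit and more than $M$ controls. Then $\mathbb P(\mathcal E)\to1$.

For a given shape, label the units by $\mathbb Z_N$ in their cyclic order. Lags $a$ range over $1,\dots,N-1$. Put $K=M/2$ and
$$I_{i,a}=\mathbf 1\{\text{fewer than }K\text{ of the units }i+1,\dots,i+a-1\text{ are controls}\}.$$

**Lemma A.1 (Basic decomposition).** *On $\mathcal E$, for every shape, function $f$, and control $j$,*
$$\Delta_\lambda(f)=\frac1{NM}\sum_{i,a}I_{i,a}(T_i-T_{i+a})(f_i-f_{i+a}),\tag{A.1}$$
$$w_{\lambda,j}=\frac1M\sum_a(I_{j,a}T_{j+a}+I_{j-a,a}T_{j-a}).\tag{A.2}$$
*Moreover, with $\Xi=N^{-1}\sum_i(1-T_i)(w_i-\omega_i)\varepsilon_i$,*
$$\frac1N\sum_iT_i(\widetilde Y_i-\theta_0)=\frac{\pi_1}N\sum_i\phi_0(O_i)-\Delta_{\widehat\lambda}(m_0)+\Xi.\tag{A.3}$$

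*Proof.* Unit $i+a$ is a forward match of a treated unit $i$ exactly when $I_{i,a}T_i(1-T_{i+a})=1$. Unit $i$ is a backward match of a treated unit $i+a$ exactly when $I_{i,a}T_{i+a}(1-T_i)=1$. This gives (A.2). It also gives (A.1), since $T_i(1-T_{i+a})-T_{i+a}(1-T_i)=T_i-T_{i+a}$. For (A.3), use $\sum_iT_i\widetilde Y_i=\sum_j(1-T_j)w_jY_j$ and substitute $Y=m_0(X)+\varepsilon$. □

From now on, (A.1) and (A.2) serve as definitions off $\mathcal E$ and for treated $j$. This also extends $D_\lambda$ and $\widehat\lambda$, so no conditioning on $\mathcal E$ is needed.

**Lemma A.2 (Selection error).** *The bounds (3.2) hold.*

*Proof.* Condition on the training fold. In either library, let $\xi_j$ be the loss of candidate $j$ minus the loss of the truth, which is $e$ or $v_0:=\operatorname{expit}(m_0)$. Put $R_j=\mathbb E\xi_j$.

For a propensity candidate, $R_j=\|\widehat e_j-e\|^2$ and $|\xi_j|\le2|\widehat e_j-e|$. For a prognostic candidate, $\psi'(v_0)=m_0$ gives
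$$\xi_j=(1-T)\{\mathrm{KL}(v_j,v_0)-(v_j-v_0)\varepsilon\},$$
where KL is the Bernoulli Kullback–Leibler divergence. Since $|m_0|\le B$,
$$2(v_j-v_0)^2\le\mathrm{KL}(v_j,v_0)\le\frac{(v_j-v_0)^2}{v_0(1-v_0)}\le A(v_j-v_0)^2.$$
Hence $R_j\asymp\|v_j-v_0\|^2$. In both libraries, $\mathbb E\xi_j^2\le C_0R_j$ for a constant $C_0$.

Let $j_*$ minimize $R_j$, with minimum $R_*$, and let $q=\lfloor N/G\rfloor$. Then $\operatorname{Var}(\xi_j-\xi_{j_*})\le4C_0R_j$. Fix $x\ge4$. By Chebyshev's inequality, a group average deviates from $R_j-R_*$ by more than $2x(C_0R_j/q)^{1/2}$ with probability at most $x^{-2}$. The median does so only if at least half of the groups do, which has probability at most $(2/x)^G$. There are at most $2^G$ candidates. Thus, with probability at least $1-4/x$, every $j$ satisfies
$$|Z(j,j_*)-(R_j-R_*)|\le R_j/2+y,\qquad y:=2C_0x^2/q.$$
Since $Z$ is antisymmetric, the selected index $\widehat j$ then obeys
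$$R_{\widehat j}/2-R_*-y\le Z(\widehat j,j_*)\le\max_jZ(j_*,j)\le R_*/2+y.$$
Therefore $R_{\widehat j}\le3R_*+O_p(s_n^2)$.

In the definition of $\rho_e$, take $f$ to be the identity. In that of $\rho_m$, take $g$ to be the logit truncated to $[-B,B]$, which is $A$-Lipschitz and satisfies $g(v_0)=m_0$. The inequality $\|v_\ell-v_0\|\le1\wedge\|\widehat m_{0,\ell}-m_0\|$ completes the proof. □

To measure variation along an ordering, define
$$p_a=\exp\Big(-\frac{\eta a}{2M}\Big),\qquad(\nabla f)_{i,a}=f_i-f_{i+a},\qquad\langle z\rangle=\frac1{NM}\sum_{i,a}p_az_{i,a}.$$
We have $\sum_ap_a\lesssim M$ and $\sum_aap_a\lesssim M^2$. In particular, $\langle1\rangle\lesssim1$ and $\langle(\nabla f)^2\rangle\lesssim\|f\|_N^2$.

Each unit is a control with conditional probability at least $\eta$. For $0<s\le1$, the exponential Markov inequality and $1-\exp(-s)\ge s/2$ give
$$\mathbb E_XI_{i,a}\le\exp\{sK-s\eta(a-1)/2\}.$$
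Taking $s=1/K$ and $s=1$, respectively, yields
$$\mathbb E_XI_{i,a}\lesssim p_a^2\ \text{ for all }a,\qquad\mathbb E_XI_{i,a}\lesssim\exp(-\eta a/4)\ \text{ for }a>2M/\eta.\tag{A.4}$$

**Lemma A.3 (Discrepancy along a cyclic order).** *For every shape and every function $f$ that is fixed given $\mathcal F$,*
$$|\mathbb E_X\Delta_\lambda(f)|\lesssim\langle|\nabla e||\nabla f|\rangle,\qquad\operatorname{Var}_X\Delta_\lambda(f)\lesssim N^{-1}\langle(\nabla f)^2\rangle.$$

*Proof.* The indicator $I_{i,a}$ is conditionally independent of $(T_i,T_{i+a})$. The first bound therefore follows from (A.1) and (A.4).

Let $\partial_l$ be the change in $NM\Delta_\lambda(f)$ when $T_l$ is switched from $0$ to $1$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}_X\{NM\Delta_\lambda(f)\}\le\sum_l\mathbb E_X\partial_l^2$.

Each term of (A.1) corresponds to an arc of the circle. The arcs with endpoint $l$ contribute at most $\sum_aI_{l,a}|f_l-f_{l+a}|$ to $|\partial_l|$, plus the mirror-image sum. An arc from $l-b$ to $l+a$, with $a,b\ge1$ and $a+b<N$, contributes only if its interior contains exactly $K-1$ controls other than $l$. Its contribution is then at most $|f_l-f_{l+a}|+|f_l-f_{l-b}|$. Let $c_{l,a}$ count the values of $b$ for which the interior has this property. Then
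$$|\partial_l|\le\sum_a(I_{l,a}+c_{l,a})|f_l-f_{l+a}|+\text{the mirror-image sum}.$$

The count $c_{l,a}$ vanishes unless $I_{l,a}=1$. Condition on $T_{l+1},\dots,T_{l+a-1}$. Then $c_{l,a}$ is the number of $b$ for which the running count of controls among $l-1,\dots,l-b+1$ equals a specified value. These units are distinct from the conditioned ones, and each raises the count with probability at least $\eta$. Hence $c_{l,a}$ is dominated by a geometric variable with mean $1/\eta$. By (A.4), $\mathbb E_X(I_{l,a}+c_{l,a})^2\lesssim p_a^2$.

The Minkowski and Cauchy–Schwarz inequalities now give
$$\mathbb E_X\partial_l^2\lesssim M\sum_ap_a\{(f_l-f_{l+a})^2+(f_l-f_{l-a})^2\}.$$
Sum over $l$ and divide by $N^2M^2$. □

Let $f_*,g_*$ attain $\rho_e,\rho_m$, and put $\alpha=e-f_*(u)$ and $\beta=m_0-g_*(v)$. Then $|\alpha|\le1$, $|\beta|\le2B$, $\mathbb E_{\mathcal F}\|\alpha\|_N^2=\rho_e^2$, and $\mathbb E_{\mathcal F}\|\beta\|_N^2=\rho_m^2$. Set $\mu=M/N=\kappa N^{-1/2}$ and $h_\lambda=(\mu/\lambda)^{1/2}$. For $\lambda\in\Lambda$,
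$$h_\lambda h_{1/\lambda}=\mu,\qquad\mu\le N^{-1/2}\le h_\lambda\le\kappa,\qquad h_{\max\Lambda}\le(2/N)^{1/2}.\tag{A.5}$$

**Lemma A.4 (Variation along the curve).** *For every configuration of covariates and every $\lambda\in\Lambda$,*
$$\langle|\nabla u|\rangle\lesssim h_\lambda,\qquad\langle|\nabla v|\rangle\lesssim h_{1/\lambda},\qquad\langle(\nabla e)^2\rangle\lesssim\|\alpha\|_N^2+\kappa^2,\tag{A.6}$$
$$\langle|\nabla e||\nabla v|\rangle\lesssim\|\alpha\|_Nh_{1/\lambda}+\mu,\qquad\langle|\nabla e||\nabla\beta|\rangle\lesssim(\|\alpha\|_N+h_\lambda)\|\beta\|_N+\mu.\tag{A.7}$$

*Proof.* The sorted times $t_i$ have total variation at most $2$ around the circle. Hence $\sum_i|t_i-t_{i+a}|\le2a$, and so $\langle|\nabla t|\rangle\lesssim\mu$.

For $\lambda\ge1$, we have $\gamma_\lambda(t)=(t+q_1(\lambda t)/\lambda,\ q_2(\lambda t))$, where $q_1,q_2$ are the periodic extensions of $H_1(s)-s$ and $H_2(s)$. Both vanish at the integers and are Hölder-$1/2$ on $\mathbb R$. Thus
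$$|\nabla u|\lesssim|\nabla t|+(|\nabla t|/\lambda)^{1/2},\qquad|\nabla v|\lesssim1\wedge(\lambda|\nabla t|)^{1/2}.$$
Exchanging coordinates when $\lambda<1$, we obtain for every shape
$$|\nabla u|\lesssim|\nabla t|+(|\nabla t|/\lambda)^{1/2},\qquad|\nabla v|\lesssim|\nabla t|+(\lambda|\nabla t|)^{1/2},\qquad|\nabla u||\nabla v|\lesssim|\nabla t|.$$
Since $|\nabla e|\le|\nabla\alpha|+A|\nabla u|$ and $\alpha,\beta$ are bounded,
$$\begin{aligned}(\nabla e)^2&\lesssim(\nabla\alpha)^2+(1+1/\lambda)|\nabla t|,\\ |\nabla e||\nabla v|&\lesssim|\nabla\alpha|(\lambda|\nabla t|)^{1/2}+|\nabla t|,\\ |\nabla e||\nabla\beta|&\lesssim\{|\nabla\alpha|+(|\nabla t|/\lambda)^{1/2}\}|\nabla\beta|+|\nabla t|.\end{aligned}$$
Apply $\langle\cdot\rangle$, the Cauchy–Schwarz inequality, and (A.5). □

**Lemma A.5 (Discrepancy at the selected shape).**
$$\Delta_{\widehat\lambda}(m_0)=O_p\{\rho_e\rho_m+N^{-1/2}(\rho_e+\rho_m+\kappa^{1/4})\}.$$

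*Proof.* We treat the two parts of $m_0=g_*(v)+\beta$ separately.

*The part explained by $v$.* Apply Lemma A.3 to $\mathbf 1\{v\le x\}$ and integrate over $x$. The quantity $|\nabla\mathbf 1\{v\le x\}|$ equals its own square and integrates to $|\nabla v|$. By Jensen's inequality,
$$\mathbb E_XD_\lambda\lesssim\langle|\nabla e||\nabla v|\rangle+N^{-1/2}\langle|\nabla v|\rangle^{1/2}.$$
Lemma A.4 and $\mu\le(\kappa/N)^{1/2}$ then give
$$\mathbb E_{\mathcal F}D_\lambda\lesssim\rho_eh_{1/\lambda}+(\kappa/N)^{1/2}.\tag{A.8}$$
Because $g_*(v)=g_*(1)-\int_0^1g_*'(x)\mathbf 1\{v\le x\}\,dx$, we have $|\Delta_\lambda(g_*(v))|\le AD_\lambda$ for all shapes simultaneously. By construction, $D_{\widehat\lambda}\le\delta+D_{\min\Lambda}$. Therefore (A.5) and (A.8) imply
$$\Delta_{\widehat\lambda}(g_*(v))=O_p\{N^{-1/2}(\rho_e+\kappa^{1/4})\}.\tag{A.9}$$

*Location of $\widehat\lambda$.* Put $\bar\rho=\rho_e+(2/N)^{1/2}$, and let $\lambda_*$ be the smallest shape with $h_\lambda\le\bar\rho$. It exists by (A.5) and is fixed given $\mathcal F$. We claim that
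$$\mathbb P(\widehat\lambda<\lambda_*\mid\mathcal F)\lesssim\kappa^{1/4}.\tag{A.10}$$
This is trivial if $\lambda_*=\min\Lambda$. Otherwise $\sqrt2\,h_{\lambda_*}=h_{\lambda_*/2}>\rho_e$, so $\rho_eh_{1/\lambda_*}\le\sqrt2\,\mu$. By (A.8), $\mathbb E_{\mathcal F}D_{\lambda_*}\lesssim(\kappa/N)^{1/2}=\kappa^{1/4}\delta$. Since $\widehat\lambda<\lambda_*$ requires $D_{\lambda_*}>\delta$, Markov's inequality proves (A.10).

*The residual part.* For $\lambda\ge\lambda_*$, the values $h_\lambda$ form a geometric progression with ratio $\sqrt2$ inside $[N^{-1/2},\bar\rho]$. The number of these shapes is at most $1+2\log_2(\sqrt N\bar\rho)\lesssim\sqrt N\bar\rho$. Lemmas A.3 and A.4 give
$$\begin{aligned}\mathbb E_X\max_{\lambda\ge\lambda_*}|\Delta_\lambda(\beta)|&\le\max_{\lambda\ge\lambda_*}|\mathbb E_X\Delta_\lambda(\beta)|+\sum_{\lambda\ge\lambda_*}\{\operatorname{Var}_X\Delta_\lambda(\beta)\}^{1/2}\\&\lesssim(\|\alpha\|_N+\bar\rho)\|\beta\|_N+\mu+\sqrt N\bar\rho\cdot N^{-1/2}\|\beta\|_N.\end{aligned}$$
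Given $\mathcal F$, the right side has expectation $\lesssim\bar\rho\rho_m+\mu$. Together with (A.10), this shows that $\Delta_{\widehat\lambda}(\beta)=O_p(\bar\rho\rho_m+\mu)$. Adding (A.9) proves the lemma. □

**Lemma A.6 (Weights and the outcome residual).** *Let $r_n=\rho_e+\kappa+(\log M/M)^{1/2}$. Then $\|w-\omega\|_N=O_p(r_n)$ and $\Xi=O_p(N^{-1/2}r_n)$.*

*Proof.* On $\mathcal E$, $\sum_aI_{j,a}(1-T_{j+a})=K$ for every unit $j$. Consequently,
$$(1-e_j)\Big(\sum_aI_{j,a}T_{j+a}-K\omega_j\Big)=\sum_aI_{j,a}(T_{j+a}-e_j).$$
The absolute value of the right side is at most
$$\Big|\sum_aI_{j,a}(T_{j+a}-e_{j+a})\Big|+\sum_{a>2M/\eta}I_{j,a}+\sum_{a\le2M/\eta}|e_j-e_{j+a}|.$$
The first sum has martingale increments in $a$, so its conditional second moment is at most $\sum_a\mathbb E_XI_{j,a}\lesssim M$. The second has bounded conditional second moment, by (A.4) and Minkowski's inequality. The square of the third is $\lesssim M\sum_ap_a(e_j-e_{j+a})^2$. The backward half of (A.2) is handled in the same way.

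By (A.6), on $\mathcal E$,
$$\|w_\lambda-\omega\|_N^2\lesssim\|\alpha\|_N^2+\kappa^2+Q_\lambda,$$
where $Q_\lambda\ge0$ and $\mathbb E_XQ_\lambda\lesssim1/M$. Since $Q_{\widehat\lambda}\le\sum_\lambda Q_\lambda$ and $|\Lambda|\lesssim\log M$, the first claim follows.

Now condition on $\mathcal F$ and on the block's covariates and treatments. This fixes $\widehat\lambda$ and $w$. The control residuals are independent and centered, with variances at most $B^2$. Hence $\Xi$ is centered with conditional variance at most $B^2\|w-\omega\|_N^2/N$. □

**Proof of Theorem 3.1.** Average (A.3) over the two blocks of fold $k$, and apply Lemmas A.5 and A.6. Since $\kappa\le\kappa^{1/4}\asymp(M^2/n)^{1/8}$,
$$(P_n^{(k)}T)(\widehat\theta_0^{(k)}-\theta_0)=\pi_1P_n^{(k)}\phi_0+O_p\{\rho_{e,n}\rho_{m,n}+n^{-1/2}(\rho_{e,n}+\rho_{m,n}+\zeta_n)\}.$$
The function $\phi_0$ is centered and square integrable, and $P_n^{(k)}T=\pi_1+O_p(n^{-1/2})$. Dividing by $P_n^{(k)}T$ adds an $O_p(1/n)$ term, which is absorbed by $\zeta_n/\sqrt n$. This proves (3.1), and Lemma A.2 gives (3.2).

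The quantities $\rho_{e,n},\rho_{m,n},\epsilon_{e,n},\epsilon_{m,n},\zeta_n$ are bounded, and (3.2) gives
$$\rho_{e,n}\rho_{m,n}=O_p\{\epsilon_{e,n}\epsilon_{m,n}+s_n(\epsilon_{e,n}+\epsilon_{m,n})+s_n^2\}.$$
This proves (a). With (3.2), it also shows that (i) or (ii) suffices for (3.3). Under (3.3) and $M\to\infty$, the remainder in (3.1) is $o_p(n^{-1/2})$. The central limit theorem proves (b). □

### A.2 Proof of Corollary 3.2: ATT Expansion and Variance Estimation

Let $\theta_1=\mathbb E[Y\mid T=1]$. The treated mean in fold $k$ equals $\theta_1+P_n^{(k)}\{T(Y-\theta_1)/\pi_1\}+O_p(1/n)$. Also $T(Y-\theta_1)/\pi_1-\phi_0=\phi_\tau$. Subtracting (3.1) and averaging over the folds gives the expansion of $\widehat\tau$.

For the variance, the law of large numbers reduces the claim to $\|\widehat\pi_1\widehat\phi-\pi_1\phi_\tau\|_N=o_p(1)$ in each block. We work on $\mathcal E$. Let $\widetilde m_i$ and $\widetilde\varepsilon_i$ be the averages of $m_0$ and $\varepsilon$ over $\mathcal J_{\widehat\lambda}(i)$. Then
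$$\widehat\pi_1\widehat\phi_i-\pi_1\phi_\tau(O_i)=T_i(\tau-\widehat\tau)-(1-T_i)(w_i-\omega_i)\varepsilon_i-\{T_i-(1-T_i)w_i\}\{\widetilde\varepsilon_i+\widetilde m_i-m_0(X_i)\}.$$
The first term has norm $o_p(1)$. By Lemma A.6, $\|w-\omega\|_N=o_p(1)$ and $\|w\|_N=O_p(1)$. Given $\mathcal F$, the covariates, and the treatments, the second term has expected squared norm at most $B^2\|w-\omega\|_N^2$. The part involving $\widetilde\varepsilon_i$ has expected squared norm at most $B^2(1+\|w\|_N^2)/M$. Both are $o_p(1)$.

Because $m_0$ and $\omega$ are bounded, the remaining part has squared norm
$$\lesssim\|w-\omega\|_N^2+\frac1N\sum_i|\widetilde m_i-m_0(X_i)|.$$
A control $j$ belongs to the match sets of exactly $M$ controls and $Mw_j$ treated units. Using $m_0=g_*(v)+\beta$, we obtain
$$\frac1N\sum_i|\widetilde m_i-m_0(X_i)|\le(2+\|w\|_N)\|\beta\|_N+\sum_{\lambda\in\Lambda}\frac{2A}{NM}\sum_{i,a}I_{i,a}|v_i-v_{i+a}|,$$
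where each inner sum uses the ordering of its own shape. The first term is $O_p(\rho_m)=o_p(1)$. By (A.4)–(A.6), the second has expectation $\lesssim\sum_\lambda h_{1/\lambda}\lesssim\kappa\to0$. Thus $\widehat V\to_pV_{\rm ATT}$, and Slutsky's lemma gives the coverage statement. □

### A.3 Counterexamples for Euclidean Matching

We prove Proposition 3.3. In all three examples, $T$ is Bernoulli$(1/2)$ and independent of $X$, and $Y(0)=Y(1)=m_0(X)=X_1$. There is one prognostic candidate $\widehat m$.

**Part (a).** Let $X_1$ be Bernoulli$(4/5)$, and let $X_2$ be independent and uniform on $[0,1)$. With $R=\lfloor n/(10M)\rfloor$, put
$$\widehat m=\frac{\lfloor RX_2\rfloor+X_1/4}R,\qquad\operatorname{logit}\widehat e=\widehat m/n.$$
The matching distance is proportional to $|\widehat m(X_i)-\widehat m(X_j)|$. Consider the $R$ cells defined by $\lfloor RX_2\rfloor$. By Chernoff's inequality and a union bound, each cell contains $\{2+o_p(1)\}M$ evaluation-fold controls with $X_1=1$ and $\{1/2+o_p(1)\}M$ with $X_1=0$, uniformly over cells.

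With probability tending to one, a treated unit with $X_1=1$ is therefore matched only to controls with $X_1=1$. A treated unit with $X_1=0$ exhausts the controls at distance zero. It takes its remaining $\{1/2+o_p(1)\}M$ matches from the controls with $X_1=1$ in its own cell. Thus $\widehat\theta^{\rm E}\to_p4/5+1/10$, whereas $\theta_0=4/5$.

**The boundary deficit.** For (b) and (c), let $X$ be uniform on $[0,1]^d$ and let $\operatorname{logit}\widehat e_j=X_{j+1}/n$ for $j<d$. Let $\widehat m$ be a measure-preserving transformation of $X_1$, specified below. Given the training fold, $S$ is uniform on a box whose sides tend in probability to a common length. After a translation and a dilation, which do not affect the matches, the box is $\mathcal Q=\prod_r[0,l_r]$ with volume one. We let the first coordinate correspond to $\widehat m$.

Condition on the training fold and the treatments. With probability tending to one, all $l_r$ lie in $[1/2,2]$ and both evaluation-fold group sizes $n_0,n_1$ lie in $[n/5,n/3]$. The estimates below are uniform on this event, and their constants may depend on $d$.

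Let $\Gamma(q)$ be the matched-control mean of $q$ minus its treated mean. Write $\mathbb B(x,r)$ for a Euclidean ball. Then $\mathbb E\Gamma(q)=\int_{\mathcal Q}(\bar r-1)q$, where
$$\bar r(z)=\frac{n_0}M\int_{\mathcal Q}\mathbb P\big\{\operatorname{Bin}\big(n_0-1,\operatorname{vol}(\mathbb B(x,|x-z|)\cap\mathcal Q)\big)<M\big\}\,dx.$$
Substitute $x=z+a_ny$ with $a_n=(M/n_0)^{1/d}$, which cancels the prefactor. A ball with center in $\mathcal Q$ and radius at most $\operatorname{diam}\mathcal Q$ has at least a fixed fraction of its volume in $\mathcal Q$. Chernoff's inequality therefore bounds the new integrand by $C\exp(-c|y|^d)$. In particular, $\bar r$ is bounded.

Call $z$ *regular* if it lies at least $\sqrt{a_n}$ from every face other than $\{z_1=0\}$. Since $M\to\infty$, binomial concentration and dominated convergence give two limits along regular points. If $z_1/a_n\to\infty$, then
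$$\bar r(z)\to\operatorname{vol}\{y:\operatorname{vol}\mathbb B(y,|y|)<1\}=1.$$
If $z_1/a_n\to0$, then with $\mathbb H=\{y:y_1>0\}$,
$$\bar r(z)\to r_0:=\operatorname{vol}\{y\in\mathbb H:\operatorname{vol}(\mathbb B(y,|y|)\cap\mathbb H)<1\}.$$
For $y\in\mathbb H$, strictly more than half of $\mathbb B(y,|y|)$ lies in $\mathbb H$. The last set is therefore contained in the half-ball $\{y\in\mathbb H:\operatorname{vol}\mathbb B(0,|y|)<2\}$, and it omits a segment of that half-ball along every ray. The half-ball has volume one, so $r_0<1$.

For a constant $c_0>0$, put $b_n=c_0(M/n)^{1/d}$ and define the strips
$$U_0=\{0\le\widehat m<b_n\},\qquad U_1=\{1/2\le\widehat m<1/2+b_n\}.$$
For small enough $c_0$ and all large $n$, we have $\bar r\le(1+r_0)/2$ at every regular point of $U_0$. Otherwise, a diagonal sequence with $z_1/a_n\to0$ would contradict the second limit. Points that are not regular occupy a vanishing fraction of each strip. Hence, for some $c_1>0$ and all large $n$,
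$$\mathbb E\Gamma(\mathbf 1_{U_0})\le-c_1b_n,\qquad\mathbb E\Gamma(\mathbf 1_{U_1})=o(b_n),\qquad\mathbb E\Gamma(\widehat m)=0,\tag{A.11}$$
where the last equality follows by reflecting $\mathcal Q$.

By Chernoff's inequality and a union bound, two statements hold outside an event of probability $o(b_n)$, for a large constant $C$. Every matching distance is at most $Cb_n$, and the fraction of treated units within $Cb_n$ of the strips is $O(b_n)$. The three variables in (A.11) are then $O(b_n)$, and they are always bounded by one. Consequently, if a fixed linear combination of them has mean at most $-cb_n$ for some $c>0$, it is at most $-cb_n/2$ with probability bounded away from zero.

**Part (b).** Let $d=2$. Obtain $\widehat m$ from $X_1$ by exchanging the intervals $[0,b_n)$ and $[1/2,1/2+b_n)$ by translation. Then $\epsilon_{m,n}=(b_n/2)^{1/2}$, and
$$(M/n)^{1/2}\epsilon_{m,n}\asymp(M/n)^{3/4}=o(n^{-1/2}).$$
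Moreover, $m_0=\widehat m+\frac12\mathbf 1_{U_0}-\frac12\mathbf 1_{U_1}$. By (A.11) and the preceding paragraph, $\Gamma(m_0)\le-c_1b_n/8$ with probability bounded away from zero. The claim follows because $\widehat\theta^{\rm E}-\theta_0=\Gamma(m_0)+O_p(n^{-1/2})$ and $\sqrt n\,b_n\asymp\sqrt M\to\infty$.

**Part (c).** Let $\widehat m=X_1$, so that $\mu_S=m_0$. Take $\widehat g=m_0-n^{-1/2}b_n^{-5/4}\mathbf 1_{U_0}$, which is a function of $S$. Then
$$(M/n)^{1/d}\|\widehat g-\mu_S\|\asymp n^{-1/2}b_n^{1/4}=o(n^{-1/2}),$$
while
$$\sqrt n(\widehat\theta^{\rm E}_{\rm RA}-\theta_0)=\sqrt n\,\Gamma(m_0-\widehat g)+O_p(1)=b_n^{-5/4}\Gamma(\mathbf 1_{U_0})+O_p(1).$$
With probability bounded away from zero, the first term on the right is at most $-c_1b_n^{-1/4}/2$, which tends to $-\infty$. □
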